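\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\X}{\mathsf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PE}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\txi}{\tilde{\xi}}

\begin{document}

\title{Dominating Multinomial Resampling at the Optimal Rate\\ for Every Order of Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stratified resampling is never less accurate than multinomial resampling, whatever the test function, but it takes advantage of one derivative only. Methods such as systematic resampling can do much better on smooth functions, and they lose this guarantee. We show that the two benefits are compatible. For any density bounded above and below on the unit cube or on a closed manifold of dimension $d$, we construct an unbiased sample of $n$ equally weighted points whose variance is at most that of independent sampling for \emph{every} square-integrable function. The same sample achieves the optimal variance $O(n^{-1-2s/d})$ on the Sobolev space $H^s$, for all $s>0$ at once. On a closed manifold it integrates exactly a number of Laplace eigenfunctions proportional to $n$; for the uniform law on a sphere it is thus a random spherical design of optimal order. Consequences for resampling and for the bootstrap filter are given.
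\end{abstract}

\section{Introduction}

A \emph{particle filter} represents the conditional law of a hidden state by a weighted sample $\{\xi^i,\omega^i\}_{1\le i\le m}$, which is renewed each time an observation arrives. In the bootstrap filter \cite{gordon}, an iteration has two parts:
\begin{itemize}
\item Select $n$ ancestors, particle $i$ being picked $n\omega^i$ times on average, and move them according to the transition density $q$ of the state.
\item Weight the new positions by the likelihood $g_k$ of the current observation.
\end{itemize}
Only the first part is random. Its purpose is to represent the mixture density $\mu=\sum_i\omega^i q(\xi^i,\cdot)$ by $n$ points (see \cite{kunsch} for this point of view), and under multinomial resampling these points are independent draws from $\mu$. We work conditionally on the past, so that $\mu$ is given, and we write $\mu(f)$ and $\Var_\mu(f)$ for the mean and the variance of $f$ under $\mu$. A \emph{sampling scheme} for $\mu$ is a random family $\txi^1,\dots,\txi^n$, of fixed size, such that
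\begin{equation}\label{eq:unbiased}
\PE[\hat\mu(f)]=\mu(f)\quad\text{for all } f\in L^1(\mu),\qquad\text{where}\quad \hat\mu(f)=\frac1n\sum_{i=1}^n f(\txi^i).
\end{equation}

Douc, Capp\'e and Moulines \cite{dcm} compared resampling methods by a demanding criterion. In the present setting, a scheme \emph{dominates} multinomial sampling if
\begin{equation}\label{eq:dom}
\Var[\hat\mu(f)]\le\frac1n\Var_\mu(f)\quad\text{for all } f\in L^2(\mu).
\end{equation}
This requirement is natural in filtering, where the functions that the particles will have to integrate depend on observations not yet made. It is proved in \cite{dcm} that residual and stratified resampling meet the criterion and that systematic resampling does not. The counter-example has a simple continuous form. For the uniform law on the circle, systematic sampling gives a randomly shifted grid. This grid is exact on all trigonometric polynomials of degree less than $n$, but for $\cos(2\pi nx)$ its variance is $n$ times the multinomial one. One is led to ask how much accuracy must be given up in order to keep \eqref{eq:dom}.

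The literature suggests that the sacrifice is large. Stratified resampling after sorting along a Hilbert curve dominates multinomial resampling and has variance $O(n^{-1-2/d})$ for Lipschitz functions in dimension $d\ge2$ \cite{gcw,li}. Pivotal sampling also dominates it \cite{chauvet}. These methods, however, are negatively correlated, and no such method improves on the order $n^{-1-2/d}$, even for linear functions (Section~\ref{sec:barrier}). In contrast, the best variance that a randomized method can achieve for functions with $s$ derivatives is of order $n^{-1-2s/d}$ \cite{bakhvalov}. This order is attained by higher-order stratification \cite{haber,chopingerber} and, for all $s$ simultaneously, by the randomized Frolov rule \cite{kriegnovak,ullrich}. Recent work \cite{ercan} attains it with equal weights and uniform marginals, for smoothness up to a prescribed order. To our knowledge, none of these higher-order rules has been shown to satisfy \eqref{eq:dom}. For scrambled nets \cite{owen,dick}, the available comparisons with independent sampling involve a factor larger than one, which is $\mathrm{e}$ for the best nets in general dimension. Thinning methods \cite{carrell} apply to arbitrary point sets but stop at variance $n^{-2}$. In the related problem of treatment assignment, a trade-off between balance and robustness is known to be unavoidable \cite{harshaw}.

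Our result is that, for densities bounded above and below, nothing has to be given up in the rate. For every $n$ there is a single scheme which satisfies \eqref{eq:unbiased}, \eqref{eq:dom} and
\begin{equation}\label{eq:rate}
\Var[\hat\mu(f)]\le C_s\,n^{-1-2s/d}\,\|f\|_{H^s}^2\quad\text{for all } s>0 \text{ and } f\in H^s .
\end{equation}
Neither the constant in \eqref{eq:dom} nor the exponent in \eqref{eq:rate} can be improved. On a closed manifold, the scheme is moreover exact on a space of dimension proportional to $n$. The existence of equal-weight rules with this last property is the theorem of Bondarenko, Radchenko and Viazovska \cite{brv}, extended to manifolds in \cite{gariboldi}. We show that such a rule can be drawn at random in a way that harms no integrand. We do not address computational cost: one step of the construction uses Schauder's fixed point theorem, and the constants are not optimized.

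Section~\ref{sec:descr} describes the scheme and shows that it is unbiased. Section~\ref{sec:basic} establishes domination and exactness, and explains why positive correlations are needed. Section~\ref{sec:large} proves \eqref{eq:rate} and applies it to the resampling of a weighted sample and to the bootstrap filter.

\section{Description of the Sampling Algorithm}\label{sec:descr}

The following assumption is in force throughout.

\begin{assum}\label{ass} \
\begin{enumerate}
\item[(i)] $\X$ is either the cube $[0,1]^d$ or a smooth Riemannian manifold of dimension $d\ge1$ which is closed (compact, connected and without boundary). Its normalized volume is denoted by $\lambda$.
\item[(ii)] $\mu$ is a measurable probability density with respect to $\lambda$, and $\epsilon\le\mu\le1/\epsilon$ for some $\epsilon>0$.
\end{enumerate}
\end{assum}

No smoothness is required of $\mu$. We regard $\X$ as isometrically embedded in $\R^D$, with $D=d$ for the cube, so that gradients take values in $\R^D$. Balls $B(x,r)\subset\X$ refer to the geodesic distance, and on the cube $\exp_z(u)=z+u$. On a closed manifold, $\Pi_L$ is the span of the eigenfunctions of $-\Delta$ with eigenvalue at most $L^2$.

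The sample has two components. Most points form a stratified sample with two points per stratum, and the two points of a stratum repel each other slightly. The remaining \emph{steering points} are displaced so as to cancel the low-frequency error of the whole sample. The displacement creates correlations which could violate \eqref{eq:dom}. These correlations are smooth and weak, and the variance saved by the repulsion will be enough to pay for them.

\subsection{Scales and Notations}

The construction involves one large parameter $b$ and four lengths,
\[
\ell=n^{-1/d},\qquad \rho=b^{1/d}\ell,\qquad R=b\ell,\qquad 1/L=b^2\ell .
\]
They are, in this order, the size of the strata, the spacing of the steering points, their range, and the shortest wavelength to be corrected. Constants $C,C_r,\dots$ depend only on $\X$, on $\epsilon$ and on the indicated order of smoothness. Until the end of Section~\ref{sec:dom} \emph{they do not depend on $b$}, and $b$ is taken larger than finitely many of them. If $L<1$, that is if $n<b^{2d}$, we use independent sampling. From now on $L\ge1$.

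Put $W(x,y)=L^d(1+L\dist(x,y))^{-d-1}$. This function changes by at most a constant factor when $x$ or $y$ moves by $1/L$. Call a measure $\nu$ \emph{regular} if $\nu(B(x,r))\le Cr^d$ for all $x$ and all $r\ge1/L$. For such a measure,
\begin{equation}\label{eq:W}
\int W(x,z)\,\nu(dz)\le C,\qquad \int W(x,z)W(z,y)\,\nu(dz)\le C\,W(x,y).
\end{equation}
The first bound follows by summing over dyadic annuli. The second follows from the first, since $z$ is at distance at least $\dist(x,y)/2$ from $x$ or from $y$. We shall also use Schur's test: a nonnegative matrix with row sums at most $\alpha$ and column sums at most $\beta$ has operator norm at most $\sqrt{\alpha\beta}$.

Let $\X^\circ=\X$ for a closed manifold and $\X^\circ=[\sqrt b\,R,1-\sqrt b\,R]^d$ for the cube. Choose a maximal $\rho$-separated subset $z_1,\dots,z_M$ of $\X^\circ$, listing one point twice if necessary so that $n-M$ is even, say $n-M=2N$. The indices $c$ and $e$ always refer to these \emph{centers}. A ball of radius $r\ge\rho$ contains at most $C(r/\rho)^d$ centers. Hence $M\le Cn/b$ and the measure $\rho^d\sum_c\delta_{z_c}$ is regular. Fix a measurable partition of $\X^\circ$ into sets $D_c\subset B(z_c,\rho)$, empty sets being allowed.

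\subsection{Stratified Pairs}

Let $\Sigma$ be the set of continuous functions $\sigma$ on $\X$ with $0\le\sigma\le\epsilon n/2$ and $\int\sigma\,d\lambda=M$. It contains the constant $M$ when $b$ is large. Fix $\sigma\in\Sigma$, to be thought of as a guess for the intensity of the steering points; no constant will depend on it. The other points are given the intensity
\[
\tau=n\mu-\sigma,\qquad \epsilon n/2\le\tau\le n/\epsilon,\qquad \int\tau\,d\lambda=2N .
\]

We stratify $\tau$ by the inversion method, as in \cite{kitagawa}. Take the Voronoi cells of a maximal $\ell$-separated subset of $\X$, and call two cells adjacent if their generating points are within distance $3\ell$. This graph is connected and has bounded degree. A depth-first tour of a spanning tree lists each cell at least once and at most $C$ times, consecutive cells being adjacent. Let $p_t$ be the indicator of the $t$th cell in the list, divided by the number of occurrences of that cell, so that $\sum_tp_t=1$. Cut $[0,2N]$ into consecutive intervals $I_t$ of lengths $|I_t|=\int p_t\tau\,d\lambda\ge1/C$, and set
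\[
\mu_j=\frac12\sum_t\frac{|I_t\cap[2j-2,2j]|}{|I_t|}\,p_t\,\tau,\qquad j=1,\dots,N .
\]
These are probability densities, and $2\sum_j\mu_j=\tau$. Each involves at most $C$ consecutive cells, and is therefore supported in a ball $B_j=B(y_j,C\ell)$. Since $\tau\le n/\epsilon$, a ball of radius $r\ge\ell$ contains at most $Cnr^d$ of the points $y_j$, and $\ell^d\sum_j\delta_{y_j}$ is regular. \emph{Derivatives on $B_j$ are always taken in the rescaled coordinates $u\mapsto\exp_{y_j}(\ell u)$.}

Let $\mathcal H=\R\times H^D(\R^D)\times H^D(\R^D)$, and define $\Phi(x)\in\mathcal H$ by
\begin{equation}\label{eq:feature}
\langle\beta,\Phi(x)\rangle=\beta_0+\beta_1(x/\ell)+\frac{n}{\tau(x)}\,\beta_2(x/\ell),\qquad \beta=(\beta_0,\beta_1,\beta_2)\in\mathcal H .
\end{equation}
By the Sobolev embedding, $\|\Phi(x)\|\le C_0$ for a constant $C_0$. Put $\Phi_j=\Phi-\mu_j(\Phi)$. Independently for each $j$, draw a pair $(X_j,X_j')$ with density
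\begin{equation}\label{eq:pair}
\mu_j(x)\,\mu_j(x')\left\{1-\frac{\langle\Phi_j(x),\Phi_j(x')\rangle}{4C_0^2}\right\}.
\end{equation}
This is a density of the classical Sarmanov type. It is nonnegative, and both its marginals equal $\mu_j$.

\subsection{Recovering Gradients from the Centers}

Moving a point located near $z_c$ changes the sum of a smooth function through its gradient at $z_c$. We therefore need to express a slowly varying gradient in terms of its values at the centers. For a $C^1$ field $V:\X\to\R^D$, let
\[
V^\sharp(x)=\sup_{B(x,1/L)}\left(|V|+L^{-1}|\nabla V|\right),\qquad \|V\|_\sharp=\|V^\sharp\|_{L^2(\lambda)} .
\]
A matrix kernel $K$ acts by $KV(x)=\int K(x,y)V(y)\,\lambda(dy)$.

\begin{lem}\label{lem:kernel}
There is a $D\times D$ matrix kernel with $|\nabla_x^rK(x,y)|\le C_rL^rW(x,y)$ for all $r\ge0$, and such that:
\begin{enumerate}
\item[(i)] on a closed manifold, $K\nabla f=\nabla f$ for all $f\in\Pi_L$;
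\item[(ii)] on the cube, $\|V-KV\|_\sharp\le C_sL^{-s}\|V\|_{H^s}$ for all integers $s\ge d+1$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We use the finite propagation speed method of \cite{cgt}. Let $\chi\in C_c^\infty(\R)$ be even and equal to one on $[-1,1]$, and let $\mathcal D=\mathrm d+\mathrm d^*$ act on differential forms. The operator $\chi(\mathcal D/L)$ is a function of the Hodge Laplacian. It preserves degrees and commutes with $\mathrm d$, so it fixes $\mathrm df$ for $f\in\Pi_L$. Let $K$ be its kernel on one-forms, identified with tangent fields, and extended by zero on normal vectors.

The unitary group $\mathrm e^{\mathrm it\mathcal D}$ enlarges supports by a distance at most $|t|$ \cite{chernoff}. Fourier inversion of $t\mapsto t^k\chi(t)$ therefore gives, for forms $h$ and $h'$ supported in $B(x,1/L)$ and $B(y,1/L)$,
\[
\left|\langle h,(\mathcal D/L)^k\chi(\mathcal D/L)h'\rangle\right|\le C_k(1+L\dist(x,y))^{-d-1}\|h\|_2\|h'\|_2 .
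\]
Interior elliptic estimates and the Sobolev embedding, at scale $1/L$, bound the $r$th derivatives at $x$ of a form $\varpi$ by $C_rL^{r+d/2}\sum_{k\le r+d}\|(\mathcal D/L)^k\varpi\|_{L^2(B(x,1/L))}$. By the Hahn--Banach theorem, each such derivative equals $\sum_k\langle h_k,(\mathcal D/L)^k\varpi\rangle$, where the $h_k$ are supported in $B(x,1/L)$ and $\|h_k\|_2\le C_rL^{r+d/2}$. Using this representation at $x$, and at $y$ with $r=0$, gives the bound on $K$.

(ii) By \cite[Chapter VI, Section 3.2]{stein} there is a continuous, rapidly decreasing function on $[1,\infty)$ with integral one whose moments of order $1,2,\dots$ all vanish. Averaging its dilates against a smooth bump gives a Schwartz function $\chi$, supported in $[0,\infty)$, with the same moments. For $\varsigma\in\{-1,1\}^d$ put $\chi_\varsigma(u)=\prod_i\chi(\varsigma_iu_i)$. Take a smooth partition of unity $\{\zeta_\varsigma\}$ of the cube such that, on the support of $\zeta_\varsigma$, we have $x_i\le2/3$ if $\varsigma_i=1$ and $x_i\ge1/3$ if $\varsigma_i=-1$. Let $K(x,y)$ be the identity matrix times
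\[
\sum_\varsigma\zeta_\varsigma(x)\,L^d\chi_\varsigma(L(y-x)).
\]
The derivative bounds are clear. Extend $V$ to $H^s(\R^d)$. A point $y$ outside the cube contributes to the last display only if $|y-x|\ge1/3$. Integrating over $\R^d$ instead of the cube thus changes $KV$ and its derivatives by $O(L^{-k})\|V\|_{H^s}$, for every $k$. Moreover $|1-\hat\chi_\varsigma(u)|\le C_k|u|^k$ for every $k\ge0$. Plancherel's theorem gives $\|V-KV\|_{H^r}\le C_sL^{r-s}\|V\|_{H^s}$ for $0\le r\le s$. Finally, the Sobolev embedding at scale $1/L$ gives $\|\cdot\|_\sharp\le C\sum_{r\le d+1}L^{-r}\|\cdot\|_{H^r}$.
\end{proof}

We discretize $K$ by a Neumann series, as is usual in irregular sampling \cite{fg}.

\begin{lem}\label{lem:sampling}
There are smooth matrix functions $\Gamma_c$ with $|\nabla^r\Gamma_c(x)|\le C_rL^r\rho^dW(x,z_c)$ for all $r\ge0$, such that for every $C^1$ field $V$,
\[
\Big\|V-\sum_c\Gamma_c\,V(z_c)\Big\|_\sharp\le C\,\|V-KV\|_\sharp .
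\]
\end{lem}

\begin{proof}
Let $JV=\sum_c\mathbf 1_{D_c}V(z_c)$ and $S=(I-J)K$. The kernel $S(z,y)$ is bounded by $CL\rho\,W(z,y)\le Cb^{-1}W(z,y)$ for $z\in\X^\circ$, and by $CW(z,y)$ otherwise. The set $\X\setminus\X^\circ$ is empty or is a strip of width $b^{-1/2}/L$, so the restriction of $\sqrt b\,\lambda$ to it is regular. By \eqref{eq:W},
\[
\int W(x,z)\,|S(z,y)|\,\lambda(dz)\le Cb^{-1/2}\,W(x,y).
\]
For large $b$, the series $\tilde K=\sum_{k\ge0}KS^k$ therefore converges and obeys the same derivative bounds as $K$, up to a factor two. Put $\Gamma_c(x)=\int_{D_c}\tilde K(x,y)\,\lambda(dy)$. Writing $V_0=V-KV$, the relation $\tilde K=K+\tilde K(I-J)K$ yields
\[
V-\sum_c\Gamma_cV(z_c)=V-\tilde KJV=V_0+\tilde K(I-J)V_0 .
\]
We have $|(I-J)V_0|\le2V_0^\sharp$, and $(\tilde KV_1)^\sharp(x)\le C\int W(x,y)|V_1(y)|\,\lambda(dy)$ for any bounded $V_1$. Schur's test, in its integral form, completes the proof.
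\end{proof}

\subsection{Steering Points}

Let $O_c:\R^d\to\R^D$ be a linear isometry onto the tangent space at $z_c$. Define the chart $\psi_c(u)=\exp_{z_c}(R\,O_cu)$ for $|u|\le\sqrt b$, and the $d\times D$ matrix $\Lambda_c(x)=R^{-1}O_c^{\mathsf T}\Gamma_c(x)^{\mathsf T}$. For nearby points $y$ and $x$, joined by the minimal geodesic $\gamma:[0,1]\to\X$, put $\Omega_c(y,x)=\int_0^1\Lambda_c(\gamma_t)\dot\gamma_t\,dt\in\R^d$. Then set
\begin{equation}\label{eq:GHQ}
G_{cj}(x)=\int\Omega_c(y,x)\,\mu_j(y)\,\lambda(dy),\qquad H_{ce}=R\,\Lambda_c(z_e)\,O_e,\qquad Q_{ce}(u)=\Omega_c(z_e,\psi_e(u))-H_{ce}u ,
\end{equation}
where $x\in B_j$. The sizes of these quantities are governed by
\[
w_{cj}=\ell^d\,W(z_c,y_j),\qquad w_{ce}=w_{ec}=\rho^d\,W(z_c,z_e).
\]
Indeed, the geodesics that enter $G_{cj}$ have length $O(\ell)$, and $\ell R^{-1}\rho^d=\ell^d$. Furthermore, $\Omega_c(z_e,\psi_e(u))=\int_0^1\Lambda_c(\psi_e(tu))\,\nabla\psi_e(tu)\,u\,dt$, and each differentiation of the matrix $(\Lambda_c\circ\psi_e)\nabla\psi_e$ produces a factor $LR=1/b$ or $R\le1/b$. Lemma~\ref{lem:sampling} thus gives, for $1\le A\le\sqrt b$,
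\begin{equation}\label{eq:sizes}
\|G_{cj}\|_{C^r(B_j)}\le C_r\,w_{cj},\qquad |H_{ce}|\le C\,w_{ce},\qquad \|Q_{ce}\|_{C^r(|u|\le A)}\le C_rA^2b^{-1}w_{ce}.
\end{equation}

Draw $U_1,\dots,U_M$ from a fixed smooth density $\phi$ supported in the unit ball of $\R^d$, independently of each other and of the pairs. We refer to the $U_e$ and to the pairs $(X_j,X_j')$ as the \emph{inputs}. An index $a$ ranges over all inputs, of either kind, and $\partial_a$ denotes differentiation in one coordinate of input $a$. By \eqref{eq:W},
\begin{equation}\label{eq:w}
w_{ca}\le\frac1b,\quad \sum_aw_{ca}\le C,\quad \sum_cw_{cj}\le\frac Cb,\quad \sum_ew_{ce}w_{ea}\le Cw_{ca},\quad \sum_aw_{ca}w_{ea}\le Cw_{ce}.
\end{equation}
The steering points are $Y_c=\psi_c(U_c+\theta_c)$, where the displacements solve
\begin{equation}\label{eq:theta}
\theta_c=-\sum_j\left\{G_{cj}(X_j)+G_{cj}(X_j')\right\}-\sum_eH_{ce}U_e-\sum_eQ_{ce}(U_e+\theta_e),\qquad c=1,\dots,M .
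\end{equation}
The role of this equation will appear in Section~\ref{sec:exact}. Reaching exactness by moving well-spread points over short distances is the idea of \cite{brv}, where the displacement comes from a degree argument. Here we also need to know how the displacement depends on each input.

\begin{lem}\label{lem:theta}
There is a constant $A$ such that, for large $b$ and all input values with $|U_e|\le2$ and $X_j,X_j'\in B_j$, equation \eqref{eq:theta} has a unique solution with $\max_c|\theta_c|\le A-3$. The solution is smooth in the inputs, and all partial derivatives of order $r\ge0$ of $\partial_a\theta_c$ are bounded by $C_r\,w_{ca}$.
\end{lem}

\begin{proof}
By \eqref{eq:sizes} and \eqref{eq:w}, the first two terms on the right of \eqref{eq:theta} have a sum bounded by a constant, which we call $A-4$. On the set $\max_e|\theta_e|\le A-3$, the last term and its Lipschitz constant for the maximum norm are at most $CA^2/b\le1/2$. Existence, uniqueness and smoothness follow from the contraction principle and the implicit function theorem. Differentiating \eqref{eq:theta} gives
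\begin{equation}\label{eq:dtheta}
\partial_a\theta_c+\sum_e\nabla Q_{ce}(U_e+\theta_e)\,\partial_a\theta_e=\kappa_{ca}.
\end{equation}
Here $\kappa_{ca}$ is a first derivative of $-G_{cj}$ if $a$ is the pair $j$, and a column of $-H_{ca}-\nabla Q_{ca}(U_a+\theta_a)$ if $a$ is a center.

Fix $a$ and use the norm $\max_c|t_c|/w_{ca}$ on families $(t_c)$. By \eqref{eq:w}, a matrix whose blocks are bounded by $\alpha w_{ce}$ has norm at most $C\alpha$. The linear system \eqref{eq:dtheta} thus has an inverse of norm at most two, which settles the case $r=0$. Suppose that the claim holds for all orders less than $r$ and all inputs. The derivatives of $\theta$ up to order $r$ are then bounded. Hence those of $\kappa_{ca}$ and of $\nabla Q_{ce}(U_e+\theta_e)$ are bounded by $C_rw_{ca}$ and $C_rw_{ce}$, respectively. Differentiate \eqref{eq:dtheta} $r$ times. By Leibniz's rule, the derivative of highest order solves the same linear system, with a right-hand side of norm at most $C_r$.
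\end{proof}

Since $w_{ca}\le1/b$, the displacement of a point depends only weakly on its own noise $U_c$. The steering points therefore keep smooth laws.

\begin{lem}\label{lem:density} \
\begin{enumerate}
\item[(i)] Given all inputs except $U_c$, the variable $U_c+\theta_c$ has a density $\pi_c$ supported in $\{|u|\le A\}$. As a function of $u$ and of the other inputs, $\pi_c$ has derivatives of order $r\ge0$ bounded by $C_r$. For $a\ne c$, those of $\partial_a\pi_c$ are bounded by $C_r\,w_{ca}$.
\item[(ii)] Let $c\ne e$. Given all inputs except $U_c$ and $U_e$, the joint density of $(U_c+\theta_c,U_e+\theta_e)$ differs from the product of its marginals by at most $C_r\,w_{ce}$ in $C^r$ norm.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\vartheta_t$ be a map on $\{|u|\le2\}$, depending smoothly on a parameter $t$, with bounded derivatives of all orders and with Lipschitz constant at most $1/2$ in $u$. Then $T_t=\mathrm{id}+\vartheta_t$ is a diffeomorphism onto its image, and its inverse has bounded derivatives in all variables. The image of $\phi$ under $T_t$ has the density $\pi^t=(\phi/\det\nabla T_t)\circ T_t^{-1}$, extended by zero, and
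\begin{equation}\label{eq:continuity}
\partial_t\pi^t=-\operatorname{div}\left\{\pi^t\,(\partial_t\vartheta_t)\circ T_t^{-1}\right\}.
\end{equation}
For (i), apply this to $\theta_c$, the parameters being the other inputs, and use Lemma~\ref{lem:theta}.

The same formulas hold on $\{|u|\le2\}^2$ with the density $\phi\otimes\phi$. For (ii), view $\theta_c$ and $\theta_e$ as functions of $(U_c,U_e)=(u,u')$, and interpolate linearly between
\[
\vartheta_0(u,u')=(\theta_c(u,0),\theta_e(0,u'))\quad\text{and}\quad\vartheta_1(u,u')=(\theta_c(u,u'),\theta_e(u,u')).
\]
By Lemma~\ref{lem:theta}, $\|\vartheta_1-\vartheta_0\|_{C^{r+1}}\le C_rw_{ce}$, so \eqref{eq:continuity} gives $\|\pi^1-\pi^0\|_{C^r}\le C_rw_{ce}$. The marginals satisfy the same bound, because the supports are bounded. Since $\pi^0$ is a product density, (ii) follows.
\end{proof}

\subsection{Calibration}

It remains to make the guess $\sigma$ correct. Let $\mathcal T\sigma$ be the sum of the densities of $Y_1,\dots,Y_M$ with respect to $\lambda$, when the construction is run with $\sigma$.

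\begin{lem}\label{lem:fixed}
For large $b$, there is $\sigma\in\Sigma$ such that $\mathcal T\sigma=\sigma$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:density}(i), the density of $Y_c$ is supported in $B(z_c,AR)$, is at most $CR^{-d}$, and has Lipschitz constant at most $CR^{-d-1}$. A point lies in at most $C(R/\rho)^d$ of these balls. Hence $\mathcal T\sigma\le C\rho^{-d}=Cn/b\le\epsilon n/2$. By the Arzel\`a--Ascoli theorem, $\mathcal T$ maps the closed convex set $\Sigma$ into a subset of $\Sigma$ which is relatively compact for the uniform norm.

Let $\sigma_k\to\sigma$ uniformly. The densities $\mu_j$ and \eqref{eq:pair} then converge in $L^1$, so the inputs for $\sigma_k$ and for $\sigma$ can be coupled to agree with probability tending to one. On that event the values $G_{cj}(X_j)$ and $G_{cj}(X_j')$ differ by $o(1)$, while $H_{ce}$ and $Q_{ce}$ do not depend on $\sigma$. Since \eqref{eq:theta} is a contraction, the displacements differ by $o(1)$. Thus $\mathcal T\sigma_k\to\mathcal T\sigma$ weakly, and hence uniformly by compactness. Schauder's theorem provides the fixed point.
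\end{proof}

The \emph{steered scheme} uses this $\sigma$ and lists the $2N+M=n$ points $X_j,X_j',Y_c$ in uniformly random order. Their total intensity is $\tau+\sigma=n\mu$. Each $\txi^i$ therefore has density $\mu$, and \eqref{eq:unbiased} holds.

\section{Basic Properties of the Scheme}\label{sec:basic}

\subsection{Comparison with Multinomial Sampling}\label{sec:dom}

We shall use a standard inequality. If $F$ and $F'$ are functions of independent inputs, and $\osc_aF$ is the largest change of $F$ that a change of input $a$ alone can produce, then
\begin{equation}\label{eq:osc}
|\Cov(F,F')|\le\sum_a\osc_aF\,\osc_aF' .
\end{equation}
To see this, reveal the inputs one at a time and bound the martingale increments by the oscillations.

\begin{thm}\label{thm:dom}
There is a value of $b$, depending only on $\X$ and $\epsilon$, for which the steered scheme satisfies \eqref{eq:dom} for every $n$ and every $\mu$ as in Assumption~\ref{ass}.
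\end{thm}

\begin{proof}
By density and \eqref{eq:unbiased}, it suffices to treat bounded $f$. Put
\[
F_j=f(X_j)+f(X_j'),\qquad \tilde F_c=f(Y_c),\qquad s_j=\|\mu_j(f\Phi)\|,\qquad \mathcal S=\sum_js_j^2 .
\]
We show that the pairs save a fixed multiple of $\mathcal S$, and that all covariances involving steering points add up to at most $C\mathcal S/b$.

\emph{Step 1: the saving.} By \eqref{eq:pair} and the inequality $s_j\le\|\mu_j(f\Phi_j)\|+C_0|\mu_j(f)|$,
\begin{equation}\label{eq:saving}
\Var(F_j)=2\mu_j(f^2)-2\mu_j(f)^2-\frac{\|\mu_j(f\Phi_j)\|^2}{2C_0^2}\le2\mu_j(f^2)-\frac{s_j^2}{4C_0^2}.
\end{equation}

\emph{Step 2: $s_j$ controls smooth averages of $f$.} For $h\in C^D(B_j)$ and $\beta\in\mathcal H$,
\begin{equation}\label{eq:module}
\left|\mu_j\big(f\,h\,\langle\beta,\Phi\rangle\big)\right|\le C\,\|h\|_{C^D(B_j)}\,\|\beta\|\,s_j .
\end{equation}
Indeed, $B_j$ is convex and of bounded diameter in its rescaled coordinates. By Whitney's extension theorem, $h(x)=\bar h(x/\ell)$ on $B_j$, where $\bar h$ is a function on $\R^D$ with comparable $C^D$ norm and with support of bounded diameter. Such a function belongs to $H^D(\R^D)$ and multiplies this space into itself. On $B_j$ we then have $h\langle\beta,\Phi\rangle=\langle\beta',\Phi\rangle$ with $\beta'=(0,\bar h(\beta_0+\beta_1),\bar h\beta_2)$, and \eqref{eq:module} follows.

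Now define
\[
t_c=\sup\left\{\Big|\int f(\psi_c(u))\,h(u)\,du\Big| : \|h\|_{C^D(\R^d)}\le1,\ h(u)=0\text{ for }|u|>A\right\}.
\]
The integral equals $R^{-d}\int f\tilde h\,d\lambda$ for a function $\tilde h$ supported in $B(z_c,AR)$. Since $R\ge\ell$, this function has bounded $C^D$ norm on every $B_j$. The identity $2\sum_j\mu_j=\tau$ gives $\int f\tilde h\,d\lambda=\frac2n\sum_j\mu_j(f\tilde h\,n/\tau)$. By \eqref{eq:feature}, the function $n/\tau$ coincides on $B_j$ with some $\langle\beta,\Phi\rangle$, where $\|\beta\|\le C$. So \eqref{eq:module} yields
\[
t_c\le\frac{C}{nR^d}\sum_{j:\,\dist(y_j,z_c)\le2AR}s_j .
\]
For fixed $c$ the coefficients sum to at most $C$. For fixed $j$ they sum to at most $C(R/\rho)^d/(nR^d)=C/b$. By Schur's test,
\begin{equation}\label{eq:t}
\sum_ct_c^2\le C\mathcal S/b .
\end{equation}

\emph{Step 3: a pair and a steering point.} The conditional mean of $\tilde F_c$ given all inputs except $U_c$ is $\int(f\circ\psi_c)\,\pi_c\,du$. By Lemma~\ref{lem:density}(i), its derivatives of orders $1$ to $D$ in any input $a\ne c$, and hence its oscillation in that input, are at most $Ct_cw_{ca}$. Averaging over the other inputs, we find that
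\[
\Psi(x,x')=\PE[\tilde F_c\,|\,X_j=x,X_j'=x']-\PE[\tilde F_c]
\]
has $C^D$ norm at most $Ct_cw_{cj}$ on $B_j\times B_j$. For fixed $x'$, the factor in braces in \eqref{eq:pair} has the form $\langle\beta,\Phi(x)\rangle$ with $\|\beta\|\le C$. Integrating first in $x$ and applying \eqref{eq:module} gives $|\PE[f(X_j)\Psi(X_j,X_j')]|\le Cw_{cj}t_cs_j$. The same bound holds for $f(X_j')$. By \eqref{eq:w}, Schur's test and \eqref{eq:t},
\begin{equation}\label{eq:cross}
\sum_{c,j}|\Cov(F_j,\tilde F_c)|\le C\sum_{c,j}w_{cj}t_cs_j\le C\mathcal S/b .
\end{equation}

\emph{Step 4: two steering points.} Let $c\ne e$, and condition on all inputs except $U_c$ and $U_e$. The conditional covariance of $\tilde F_c$ and $\tilde F_e$ is the integral of $f(\psi_c(u))f(\psi_e(u'))$ against a function supported in $\{|u|,|u'|\le A\}$. By Lemma~\ref{lem:density}(ii), that function has $C^{2D}$ norm at most $Cw_{ce}$. Integration in $u'$ leaves a function of $u$ with $C^D$ norm at most $Cw_{ce}t_e$. The conditional covariance is thus at most $Cw_{ce}t_ct_e$ in absolute value.

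By Step 3, the two conditional means have oscillations at most $Ct_cw_{ca}$ and $Ct_ew_{ea}$ in input $a$. By \eqref{eq:osc} and \eqref{eq:w}, their covariance is also bounded by $Cw_{ce}t_ct_e$. Therefore
\begin{equation}\label{eq:steer}
\sum_{c\ne e}|\Cov(\tilde F_c,\tilde F_e)|\le C\sum_{c,e}w_{ce}t_ct_e\le C\mathcal S/b .
\end{equation}

\emph{Step 5: conclusion.} The $F_j$ are independent, and $\sum_c\Var(\tilde F_c)\le\int f^2\sigma\,d\lambda$ by Lemma~\ref{lem:fixed}. Adding \eqref{eq:saving}, \eqref{eq:cross} and \eqref{eq:steer},
\[
\Var\Big[\sum_{i=1}^nf(\txi^i)\Big]\le\int f^2(\tau+\sigma)\,d\lambda-\Big(\frac1{4C_0^2}-\frac Cb\Big)\mathcal S\le n\,\mu(f^2)
\]
for large $b$. It remains to replace $f$ by $f-\mu(f)$.
\end{proof}

The parameter $b$ is now fixed, and constants may depend on it.

No scheme satisfies \eqref{eq:dom} with a constant smaller than one in front of the right-hand side. Split $\X$ into $k$ sets of equal $\mu$-mass, and give $f$ an independent random sign on each. If $N^1,\dots,N^k$ are the numbers of sample points in these sets, the average of $\Var[\hat\mu(f)]$ over the signs is $n^{-2}\sum_l\PE[(N^l)^2]-1/k\ge1/n-1/k$. As $\Var_\mu(f)\le1$, the claim follows by letting $k\to\infty$.

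\subsection{Exact Integration}\label{sec:exact}

Let $f\in C^2(\X)$, and put
\[
\eta=\nabla f-\sum_c\Gamma_c\,\nabla f(z_c),\qquad \alpha_c=R\,O_c^{\mathsf T}\nabla f(z_c).
\]
For a tangent vector $v$ at $x$ we have $\nabla f(x)\cdot v=\sum_c\alpha_c\cdot\Lambda_c(x)v+\eta(x)\cdot v$. We integrate this identity along the geodesic from $y$ to $x$, and we also apply it at $z_e$ with $v=R\,O_e\theta_e$. Writing $E(y,x)$ for the line integral of $\eta$, we obtain
\begin{align}
f(x)-f(y)&=\sum_c\alpha_c\cdot\Omega_c(y,x)+E(y,x),\label{eq:line}\\
\alpha_e\cdot\theta_e&=\sum_c\alpha_c\cdot H_{ce}\theta_e+R\,\eta(z_e)\cdot O_e\theta_e .\label{eq:center}
\end{align}
Apply \eqref{eq:line} to $x=X_j$ and $x=X_j'$, averaging $y$ over $\mu_j$, and to $(y,x)=(z_e,Y_e)$. Add all these identities. By \eqref{eq:GHQ} and \eqref{eq:theta}, the coefficient of $\alpha_c$ is
\[
\sum_j\left\{G_{cj}(X_j)+G_{cj}(X_j')\right\}+\sum_e\left\{H_{ce}(U_e+\theta_e)+Q_{ce}(U_e+\theta_e)\right\}=-\theta_c+\sum_eH_{ce}\theta_e .
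\]
Using \eqref{eq:center}, and putting $E_j(x)=\int E(y,x)\mu_j(y)\lambda(dy)$, we arrive at
\begin{equation}\label{eq:identity}
\begin{split}
\sum_{i=1}^nf(\txi^i)={}&\int f\tau\,d\lambda+\sum_ef(z_e)\\
&+\sum_j\left\{E_j(X_j)+E_j(X_j')\right\}+\sum_e\left\{E(z_e,Y_e)-R\,\eta(z_e)\cdot O_e\theta_e\right\}.
\end{split}
\end{equation}
The first line on the right is deterministic, and the second involves $f$ only through the remainder $\eta$.

\begin{thm}\label{thm:exact}
Let $\X$ be a closed manifold. There is $\kappa>0$, depending only on $\X$ and $\epsilon$, such that the following holds for every $n$, with $\Pi=\Pi_{\kappa n^{1/d}}$. Almost surely, $\hat\mu(P)=\mu(P)$ for all $P\in\Pi$. Moreover,
\begin{equation}\label{eq:oracle}
\Var[\hat\mu(f)]\le\frac1n\,\min_{P\in\Pi}\mu\left[(f-P)^2\right]\quad\text{for all }f\in L^2(\mu).
\end{equation}
\end{thm}

\begin{proof}
Take $\kappa\le b^{-2}$, small enough that $\Pi$ contains only the constants when $n<b^{2d}$. For $n\ge b^{2d}$ we have $\Pi\subset\Pi_L$, and Lemmas~\ref{lem:kernel}(i) and~\ref{lem:sampling} show that $\eta=0$ for any $P\in\Pi_L$. By \eqref{eq:identity}, $\hat\mu(P)$ is deterministic, so it equals its mean $\mu(P)$. Theorem~\ref{thm:dom}, applied to $f-P$, gives \eqref{eq:oracle}.
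\end{proof}

By Weyl's law, the dimension of $\Pi$ is proportional to $n$. The right-hand side of \eqref{eq:oracle} is the variance that independent sampling would have if all the functions of $\Pi$ were used as control variates, with their optimal coefficients known. The steered scheme achieves it with a plain average.

For the uniform law on the sphere $S^d$, the theorem reads as follows. For all $t\ge1$ and all $n\ge C_dt^d$, there is a random $n$-point spherical $t$-design with uniformly distributed points whose variance is at most that of $n$ independent points, for every square-integrable function. The order $t^d$ is necessary for any $t$-design; see \cite{brv}.

\subsection{Negatively Correlated Schemes}\label{sec:barrier}

Call a scheme \emph{negatively correlated} if the numbers of points in any two disjoint measurable sets have nonpositive covariance. This holds whenever the points are drawn independently, from laws that may differ. It therefore covers multinomial, residual and stratified resampling, in any order, followed by independent moves. It also covers the negatively associated methods of \cite{gcw}. The next result is a variant of the lower bound for ordered stratified resampling in \cite{li}.

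\begin{prop}\label{prop:barrier}
For any negatively correlated scheme, one of the $D$ coordinate functions $f$ of $\R^D$ satisfies $\Var[\hat\mu(f)]\ge C^{-1}n^{-1-2/d}$.
\end{prop}

\begin{proof}
Let $\nu$ be the restriction to $\{x\ne y\}$ of $n^2\mu\otimes\mu-\sum_{i,i'}\operatorname{Law}(\txi^i,\txi^{i'})$. Negative correlation gives $0\le\nu\le n^2\mu\otimes\mu$, and the mass of $\nu$ is at least $n^2-n(n-1)=n$. Expanding the square and using \eqref{eq:unbiased},
\[
n^2\Var[\hat\mu(f)]=\frac12\iint\{f(x)-f(y)\}^2\,\nu(dx,dy).
\]
We have $\nu(|x-y|\le r)\le Cn^2r^d$, which is at most $n/2$ when $r$ is a small multiple of $n^{-1/d}$. Summing over the coordinates gives the result.
\end{proof}

A scheme of higher order must therefore contain positive correlations, the very feature behind the counter-example of \cite{dcm}. Theorem~\ref{thm:dom} shows that they can be arranged so that no test function suffers.

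\section{Large-Sample Behavior of the Scheme}\label{sec:large}

We now determine the rate of convergence. Note that the construction made no reference to an order of smoothness.

\begin{thm}\label{thm:rate}
Under Assumption~\ref{ass}, the steered scheme satisfies \eqref{eq:unbiased}, \eqref{eq:dom} and \eqref{eq:rate} for every $n$, with constants $C_s$ that depend only on $\X$, $\epsilon$ and $s$.
\end{thm}

\begin{proof}
Only \eqref{eq:rate} remains to be proved. On a closed manifold, take for $P$ in \eqref{eq:oracle} the spectral projection of $f$ on $\Pi$, for which $\mu[(f-P)^2]\le C_sn^{-2s/d}\|f\|_{H^s}^2$.

Consider the cube. For $n<b^{2d}$ the bound follows from \eqref{eq:dom}, so assume $L\ge1$. Let first $s\ge d+2$ be an integer. Then $f\in C^2$, and Lemmas~\ref{lem:kernel}(ii) and~\ref{lem:sampling} give $\|\eta\|_\sharp\le C_s\ell^{s-1}\|f\|_{H^s}$. Let $\eta_j$ and $\tilde\eta_e$ be the suprema of $|\eta|+L^{-1}|\nabla\eta|$ on $B_j$ and on $B(z_e,AR)$. They are lower bounds for $\eta^\sharp$ on $B(y_j,\ell)$ and on $B(z_e,\ell)$, respectively. These balls have bounded overlap, so
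\[
\sum_j\eta_j^2+\sum_e\tilde\eta_e^2\le Cn\|\eta\|_\sharp^2 .
\]
In the second line of \eqref{eq:identity}, the terms indexed by $j$ are independent and bounded by $C\ell\eta_j$. The term indexed by $e$ is a Lipschitz function of $(U_e,\theta_e)$, with constant $C\ell\tilde\eta_e$. By Lemma~\ref{lem:theta}, the sum over $e$ has oscillation at most $C\ell\sum_e\tilde\eta_e(\mathbf 1_{\{a=e\}}+w_{ea})$ in input $a$. Its variance is at most $C\ell^2\sum_e\tilde\eta_e^2$, by \eqref{eq:osc}, \eqref{eq:w} and Schur's test. Altogether,
\[
n^2\Var[\hat\mu(f)]\le C\ell^2n\|\eta\|_\sharp^2\le C_s\,n\,\ell^{2s}\|f\|_{H^s}^2,
\]
which is \eqref{eq:rate}.

For general $s$, choose an integer $k\ge\max(s,d+2)$. Extend $f$ to $H^s(\R^d)$ and split its Fourier transform at frequency $1/\ell$. This gives $f=f_1+f_2$ with $\|f_1\|_{H^k}\le C_s\ell^{s-k}\|f\|_{H^s}$ and $\|f_2\|_{L^2}\le C_s\ell^s\|f\|_{H^s}$. Apply the previous case to $f_1$ and \eqref{eq:dom} to $f_2$.
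\end{proof}

The exponent is optimal, by Bakhvalov's argument \cite{bakhvalov}. Take $2n$ disjoint smooth bumps of radius proportional to $\ell$ and of height $\ell^s$, and add them with independent random signs. The sum is bounded in $H^s$. At least $n$ bumps contain no sample point, so for any scheme the mean square error, averaged over the signs, is at least of order $n(\ell^s/n)^2=n^{-1-2s/d}$.

Some condition on $\mu$ is also needed. If $\mu$ gives mass $1/2$ to each of two disjoint closed sets and $n$ is odd, then a smooth function equal to one on the first set and to zero on the second has variance at least $1/(4n^2)$ under any scheme.

We next return to resampling in the strict sense of \cite{dcm}, where the new points must be chosen among the old ones. Let $\mathcal W$ be the quadratic Wasserstein distance between $\mu^m=\sum_{i=1}^m\omega^i\delta_{\xi^i}$ and any density $\mu$ that satisfies Assumption~\ref{ass}.

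\begin{cor}\label{cor:resampling}
For any positions in $\X$, any normalized weights and any $n$, there are random duplication counts $N^1,\dots,N^m$, with sum $n$ and with $\PE[N^i]=n\omega^i$, such that for all $f$,
\[
\Var\Big[\frac1n\sum_{i=1}^mN^if(\xi^i)\Big]\le\frac1n\Var_{\mu^m}(f).
\]
For Lipschitz $f\in H^s$, the same variance is at most $2n^{-1}\operatorname{Lip}(f)^2\,\mathcal W^2+2C_s\,n^{-1-2s/d}\|f\|_{H^s}^2$.
\end{cor}

\begin{proof}
Couple $Z\sim\mu$ with an index $I$ of law $(\omega^i)$ so that $\PE[\dist(Z,\xi^I)^2]=\mathcal W^2$. Run the steered scheme for $\mu$. For each of its points $z$, draw an index independently from the law of $I$ given $Z=z$. The resulting counts have the required means. With $\bar f(z)=\PE[f(\xi^I)\,|\,Z=z]$, the variance equals
\[
\frac1n\PE\left[\Var\{f(\xi^I)\,|\,Z\}\right]+\Var[\hat\mu(\bar f)].
\]
The first claim follows from \eqref{eq:dom} and the law of total variance. For the second, bound the last term by $2n^{-1}\mu[(\bar f-f)^2]+2\Var[\hat\mu(f)]$, and use
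\[
\PE\left[\Var\{f(\xi^I)\,|\,Z\}\right]+\mu[(\bar f-f)^2]=\PE\left[\{f(\xi^I)-f(Z)\}^2\right]\le\operatorname{Lip}(f)^2\,\mathcal W^2 .\qedhere
\]
\end{proof}

This method dominates multinomial resampling for all configurations of the weights. For $s>1$ it improves on the order $n^{-1-2/d}$ as soon as $\mathcal W=o(n^{-1/d})$, which corresponds to the regime $n\ll m$ mentioned in \cite{dcm}.

In a filter the term $\mathcal W$ can be avoided altogether, by carrying out selection and movement jointly. Suppose that the initial density $\nu_0$ and the transition density $q$ take values in $[\epsilon,1/\epsilon]$, and that the likelihoods $g_k$ are positive and bounded. Put $\mu_0=\nu_0$. At time $k$, draw the particles $\xi_k^1,\dots,\xi_k^n$ from a scheme for $\mu_k$ that satisfies \eqref{eq:unbiased}--\eqref{eq:rate}, denote their empirical measure by $\hat\mu_k$, and set
\[
\mu_{k+1}=\sum_{i=1}^ng_k(\xi_k^i)\,q(\xi_k^i,\cdot)\Big/\sum_{i=1}^ng_k(\xi_k^i).
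\]
Here the subscript denotes time. Each $\mu_k$ satisfies Assumption~\ref{ass} with the same $\epsilon$.

The scheme can be chosen measurably in $\mu_k$. Consider the pairs made of an admissible density and a law on $\X^n$ for which \eqref{eq:unbiased}--\eqref{eq:rate} hold for all smooth $f$. They form a compact set for weak convergence, whose sections are nonempty by Theorem~\ref{thm:rate}. The Kuratowski--Ryll-Nardzewski theorem gives a Borel selection, and the three properties extend to all $f$ by density.

Let $\hat\gamma_k(f)=\hat\mu_k(f)\prod_{l<k}\hat\mu_l(g_l)$. Its target is $\gamma_k(f)=\nu_0(f_0)$, where $f_k=f$ and $f_l=g_l\,qf_{l+1}$, with the usual notation $qh(x)=\int q(x,x')h(x')\lambda(dx')$. The likelihood of the observations is $\gamma_k(g_k)$, and the filtered mean of $f$ is $\gamma_k(g_kf)/\gamma_k(g_k)$.

\begin{cor}\label{cor:filter}
At every step of this filter and for every test function, the conditional variance is at most that of a multinomial bootstrap step from the same particles. For fixed $k$ and $f\in L^2(\lambda)$, the estimator $\hat\gamma_k(f)$ is unbiased and has variance $o(1/n)$. If $f\in H^s$ and $\sup_{x'}\|g_l\,q(\cdot,x')\|_{H^s}<\infty$ for $l<k$, its variance is $O(n^{-1-2s/d})$.
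\end{cor}

\begin{proof}
The first statement is \eqref{eq:dom}. For the others, use the telescoping sum
\[
\hat\gamma_k(f)-\gamma_k(f)=\sum_{l=0}^k\Big\{\prod_{r<l}\hat\mu_r(g_r)\Big\}\left\{\hat\mu_l(f_l)-\mu_l(f_l)\right\}.
\]
Its terms are martingale increments, and the products are bounded. Each $f_l$ belongs to $L^2(\lambda)$. Approximate it by a smooth function, and apply \eqref{eq:rate} to the approximation and \eqref{eq:dom} to the difference. This shows that the conditional variance of $\hat\mu_l(f_l)$ is $o(1/n)$, uniformly in $\mu_l$. Under the smoothness assumption each $f_l$ belongs to $H^s$, by Minkowski's inequality, and \eqref{eq:rate} applies directly.
\end{proof}

\section{Conclusions}

The comparison of stratified and systematic resampling suggests that one must choose between a guarantee for all test functions and high accuracy on the smooth ones. For densities bounded above and below, this choice is not forced. One equally weighted, unbiased sample dominates multinomial sampling at every sample size and converges at the optimal rate for every order of smoothness. On a closed manifold, it is also exact on a space whose dimension is proportional to the number of points.

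These are existence results, and they do not yet provide a practical substitute for the usual methods. Once $\sigma$ is known, a sample is obtained from independent draws and a contractive iteration, but we have no efficient procedure for computing $\sigma$. As in \cite{dcm}, the comparison with multinomial resampling concerns the conditional variance of one step, and we make no claim about the ordering of complete filters at a fixed $n$. Finally, it would be useful to know whether \eqref{eq:dom} is also compatible with the rates of scrambled nets for functions of mixed smoothness, whose exponent does not deteriorate with the dimension.

\begin{thebibliography}{99}
\small

\bibitem{bakhvalov}
N.~S. Bakhvalov.
On the approximate calculation of multiple integrals (1959).
English translation in \emph{J. Complexity}, 31:502--516, 2015.

\bibitem{brv}
A.~Bondarenko, D.~Radchenko, and M.~Viazovska.
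Optimal asymptotic bounds for spherical designs.
\emph{Ann. of Math.}, 178:443--452, 2013.

\bibitem{carrell}
A.~M. Carrell, A.~Gong, A.~Shetty, R.~Dwivedi, and L.~Mackey.
Low-rank thinning.
In \emph{Proc. ICML}, 2025. arXiv:2502.12063.

\bibitem{chauvet}
G.~Chauvet and A.~Ruiz-Gazen.
A comparison of pivotal sampling and unequal probability sampling with replacement.
\emph{Statist. Probab. Lett.}, 121:1--5, 2017.

\bibitem{cgt}
J.~Cheeger, M.~Gromov, and M.~Taylor.
Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds.
\emph{J. Differential Geom.}, 17:15--53, 1982.

\bibitem{chernoff}
P.~R. Chernoff.
Essential self-adjointness of powers of generators of hyperbolic equations.
\emph{J. Funct. Anal.}, 12:401--414, 1973.

\bibitem{chopingerber}
N.~Chopin and M.~Gerber.
Higher-order stochastic integration through cubic stratification.
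arXiv:2210.01554, 2022.

\bibitem{dick}
J.~Dick.
Higher order scrambled digital nets achieve the optimal rate of the root mean square error for smooth integrands.
\emph{Ann. Statist.}, 39:1372--1398, 2011.

\bibitem{dcm}
R.~Douc, O.~Capp\'e, and E.~Moulines.
Comparison of resampling schemes for particle filtering.
In \emph{Proc. ISPA}, 2005. arXiv:cs/0507025.

\bibitem{ercan}
E.~Ercan.
Vector balancing in convex order.
arXiv:2609.38228, 2026.

\bibitem{fg}
H.~G. Feichtinger and K.~Gr\"ochenig.
Iterative reconstruction of multivariate band-limited functions from irregular sampling values.
\emph{SIAM J. Math. Anal.}, 23:244--261, 1992.

\bibitem{gariboldi}
B.~Gariboldi and G.~Gigante.
Optimal asymptotic bounds for designs on manifolds.
\emph{Anal. PDE}, 14:1701--1724, 2021.

\bibitem{gcw}
M.~Gerber, N.~Chopin, and N.~Whiteley.
Negative association, ordering and convergence of resampling methods.
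\emph{Ann. Statist.}, 47:2236--2260, 2019.

\bibitem{gordon}
N.~Gordon, D.~Salmond, and A.~F.~M. Smith.
Novel approach to nonlinear/non-Gaussian Bayesian state estimation.
\emph{IEE Proc. F}, 140:107--113, 1993.

\bibitem{haber}
S.~Haber.
Stochastic quadrature formulas.
\emph{Math. Comp.}, 23:751--764, 1969.

\bibitem{harshaw}
C.~Harshaw, F.~S\"avje, D.~A. Spielman, and P.~Zhang.
Balancing covariates in randomized experiments with the Gram--Schmidt Walk design.
arXiv:1911.03071, 2019.

\bibitem{kitagawa}
G.~Kitagawa.
Monte Carlo filter and smoother for non-Gaussian nonlinear state space models.
\emph{J. Comput. Graph. Statist.}, 5:1--25, 1996.

\bibitem{kriegnovak}
D.~Krieg and E.~Novak.
A universal algorithm for multivariate integration.
\emph{Found. Comput. Math.}, 17:895--916, 2017.

\bibitem{kunsch}
H.~R. K\"unsch.
Recursive Monte Carlo filters: algorithms and theoretical analysis.
\emph{Ann. Statist.}, 33:1983--2021, 2005.

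\bibitem{li}
Y.~Li, W.~Wang, K.~Deng, and J.~S. Liu.
Stratification and optimal resampling for sequential Monte Carlo.
\emph{Biometrika}, 109:181--194, 2022.

\bibitem{owen}
A.~B. Owen.
Scrambled net variance for integrals of smooth functions.
\emph{Ann. Statist.}, 25:1541--1562, 1997.

\bibitem{stein}
E.~M. Stein.
\emph{Singular Integrals and Differentiability Properties of Functions}.
Princeton University Press, 1970.

\bibitem{ullrich}
M.~Ullrich.
A Monte Carlo method for integration of multivariate smooth functions.
\emph{SIAM J. Numer. Anal.}, 55:1188--1200, 2017.

\end{thebibliography}

\end{document}
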